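# Matrix Inequalities in a Diagonal Unknown: Stable Convexity Gives Exact Semidefinite Lifts on Bounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies dimension-free matrix inequalities $F(A,X)\succeq0$ in which one unknown is diagonal and any others are symmetric. Here $F$ is a noncommutative rational function, and the data $A$ range over a class closed under direct sums and orthogonal similarity. Call the inequality *stably convex* if, for all data, the components of its solution set are convex and remain so when the right side is perturbed by less than a fixed $\delta$ in norm. We prove that the intersection of such a component with a ball is the projection of a set defined by a linear matrix inequality (LMI), provided any inverses in $F$ are bounded on that intersection. For $n\times n$ data the size of the LMI is polynomial in $n$, with an exponent depending only on $F$, $\delta$, and bounds on the data, the ball and the inverses. No curvature or sum of squares hypothesis is made.

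The motivation is that a diagonal unknown is an ordinary vector of design parameters, and the rigidity theorems of noncommutative convexity fail for it. For nontrivial polynomial inequalities and open classes of data, we also give a symbolic criterion that is necessary and sufficient for stable convexity. Stability cannot be omitted: without it, every convex basic closed semialgebraic set occurs as a solution set, up to linear isomorphism.

**Mathematics Subject Classification (2020).** Primary 90C22, 47A63; Secondary 14P10, 15A39.

**Keywords.** Matrix inequalities, Convexity, Structured unknowns, Semidefinite representations.

## 1. Introduction

Many design problems lead to an inequality $F(A,X)\succeq0$ in which the formula $F$ is fixed while the data $A$ and their size vary. Camino, Helton, Skelton and Ye [CHSY03] gave a symbolic convexity test for such formulas, in order to recognize problems suited to interior point methods. The theory that followed asks whether convex matrix inequalities are any more general than LMIs [HMPV09].

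That theory lets each unknown range over all matrices, or all symmetric matrices. In practice an unknown is often diagonal, because it holds the weights of a network, a list of decentralized gains, or a scaling. Convexity is then required only along commuting directions, and many more formulas have it. We ask whether this additional convexity is still within reach of semidefinite programming.

### 1.1. The Idea Behind the Procedure

The procedure has four steps.

1. Relax the inequality slightly, to $F+\gamma I\succ0$, and pass to the function $\Gamma=(F+\gamma I)^{-1}$.
2. Test $\Gamma$ for convexity by a coefficient matrix, formed after letting the diagonal unknown commute with its own update direction.
3. For given data, write a moment relaxation in the entries of $X$ and of a resolvent which computes $\Gamma$.
4. Stop at an order determined by norm bounds.

The main point is that this relaxation is exact, at an order independent of the size of the data.

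### 1.2. The Theory: Convexity vs Lifted LMIs

Our main result, Theorem 6.1, says the following for polynomial $F$.

*If $F(A,X)\succeq0$ is stably convex, then each component of its solution set, intersected with a ball, is the projection of a set defined by an LMI. For a fixed ball and bounded $n\times n$ data, the size of the LMI is polynomial in $n$.*

The same holds for rational $F$ if its inverses are bounded on the set in question. For a rational function that is convex on an LMI domain for all data, Theorem 6.2 represents the epigraph by an LMI of size $O(n^6)$, with no boundedness assumption.

Two lines of earlier work are closest. The first concerns unstructured unknowns. Convex noncommutative polynomials have degree at most two [HM04]. Rational functions convex near the origin come from LMIs [HMV06], and there is a version with parameters [JKMMP22]. Bounded convex free basic open semialgebraic sets containing the origin are LMI sets [HM12, HKMV21]. For a diagonal unknown, both the degree bound and representation by an LMI without extra variables fail (Example 5.1).

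The second line treats sets of a fixed dimension. Lasserre [Las09], Helton and Nie [HN10], and Nie [Nie11] obtain lifted LMIs under sum of squares or strict curvature hypotheses. Some hypothesis is needed, since Scheiderer [Sch18] found convex semialgebraic sets with no lifted LMI. Here those hypotheses are replaced by stable convexity in all dimensions, which also controls the size of the lift.

### 1.3. Truncated Moments and the Cutoff

A point of a moment relaxation gives a tuple of matrices by the truncated GNS construction, as in [HKM12, Pas18]. Truncation preserves LMIs, but it need not preserve our nonlinear inequality. We therefore damp the matrices slowly as the degree increases. This idea is borrowed from quasicentral approximate units [Arv77]. Proposition 8.2 shows that the damping can keep the resolvent invertible while leaving the relevant moments exactly unchanged.

The resulting matrices need not commute with one another. They appear, however, as different diagonal blocks of one large unknown. That unknown commutes with the diagonal matrix of their means, so convexity along commuting directions is enough for Jensen's inequality.

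### 1.4. An Example

Consider the Stein inequality in the square root of a diagonal scaling,
$$X^2-A^TX^2A\succeq I,\qquad X\succ0\ \text{diagonal}.\tag{1.1}$$
The left side is not concave in $X$. The substitution $Y=X^2$ makes (1.1) linear, but it can destroy the convexity of other constraints on $X$.

Put $B=XAX^{-1}$. Up to a positive factor, our test returns the pivots
$$\big\{\,4(I-B^TB)^{-1}-I,\quad 3(I-BB^T)(3I+BB^T)^{-1}\,\big\}.\tag{1.2}$$
Both are positive definite wherever $X^2-A^TX^2A\succ0$. It follows that (1.1) defines a convex set in $X$ itself, and that its intersection with any ball has a lifted LMI. Details are in Example 5.2.

### 1.5. Notation

Matrices are real. The symbol $\succeq$ is the semidefinite order, and $\|\cdot\|$ is the Euclidean or operator norm. The norm of a tuple is the largest norm of its members.

The knowns are $A=(A_1,\dots,A_m)$, the unknowns are $X=(X_0,X_1,\dots,X_k)$ with $k\ge0$, and $Z=(A,X)$. We write $\mathbb X_n$ for the space of tuples $X$ of symmetric $n\times n$ matrices in which **$X_0$ is diagonal**. The permutations that identify $F(Z\oplus Z')$ with $F(Z)\oplus F(Z')$ are suppressed.

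### 1.6. The Layout of the Paper

Part I describes the procedure. Section 2 gives definitions, Section 3 the convexity test, Section 4 the lifting algorithm, and Section 5 examples.

Part II contains the theory. Section 6 states the lifting theorems, and Sections 7–9 prove them. Section 10 proves necessity of the test. Section 11 treats convexity without stability.

# Part I. The Procedure and Its Use

## 2. Matrix Inequalities with a Diagonal Unknown

### 2.1. Rational Functions and Pencils

A **rational function** means an expression built by sums, products and inverses from matrices of noncommutative polynomials in the letters $A_j,A_j^T,X_i$. It is **defined** at a matrix tuple if every inverse in it exists there. It is **symmetric** if its values are symmetric.

The following linearization is standard; see [HMS18].

**Lemma 2.1.** *For every rational function $\Gamma$ there are a square matrix $L$ of polynomials of degree at most one and constant matrices $b,c$ with these properties. The matrix $L(Z)$ is invertible exactly when $\Gamma$ is defined at $Z$, and then $\Gamma=cL^{-1}b$ at $Z$. The entries of $L^{-1}$ are fixed polynomials in the letters and in the entries of the inverses occurring in $\Gamma$.*

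*Proof.* Use induction on the expression. For an affine matrix $f$, a sum, a product and an inverse, take respectively
$$\begin{pmatrix}I&-f\\0&I\end{pmatrix},\qquad L_1\oplus L_2,\qquad \begin{pmatrix}L_1&-b_1c_2\\0&L_2\end{pmatrix},\qquad L_1\oplus\begin{pmatrix}L_1&b_1\\c_1&0\end{pmatrix}.$$
All assertions follow from block inversion. In the last case, the lower right corner of the inverse is $-(c_1L_1^{-1}b_1)^{-1}$. □

### 2.2. Stable Convexity and Lifts

A **data class** $\mathcal A$ is a set of $m$-tuples of square matrices that is closed under direct sums and simultaneous orthogonal similarity. Examples are the class of all tuples and the class satisfying a list of symbolic inequalities. The class is **open** if it is open at each size.

For a symmetric rational function $F$, data $A$ of size $n$, and a symmetric matrix $Q$, put
$$K(A,Q)=\{X\in\mathbb X_n: F(A,X)\text{ is defined and }F(A,X)\succeq Q\},\qquad K(A)=K(A,0).$$

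**Definition 2.2 (Stable Convexity).** The inequality $F\succeq0$ is **stably convex on $\mathcal A$ with margin $\delta>0$** if every connected component of $K(A,Q)$ is convex whenever $A\in\mathcal A$ and $\|Q\|<\delta$.

If the data include an arbitrary additive constant term of $F$, this asks nothing beyond convexity of the components of each $K(A)$.

A set $C\subset\mathbb R^\nu$ has a **lifted LMI of size $s$** if
$$C=\{x:\ \mathcal L(x,y)\succeq0\text{ for some }y\}$$
for an affine function $\mathcal L$ with values in the symmetric $s\times s$ matrices. Convexity of a matrix valued function always refers to the order $\succeq$.

## 3. The Convexity Test

Let $F$ be a symmetric $p\times p$ matrix of polynomials, and put $G=F+\delta I$. Write $G'$ and $G''$ for its first and second derivatives in the direction $H=(H_0,\dots,H_k)$. The Hessian of $G^{-1}$ is
$$G^{-1}\big(2G'G^{-1}G'-G''\big)G^{-1}.\tag{3.1}$$

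As in [CHSY03], we write the middle factor using a border vector and a coefficient matrix. Since $H_0$ commutes with $X_0$, powers of $X_0$ can first be moved across $H_0$ toward the middle. This gives a **reduced border vector** $V[H]$. It is a column of distinct blocks $I_p\otimes H_iw$, where $w$ is a word that does not begin with $X_0$ when $i=0$. We obtain
$$G'=M_1V[H],\qquad G''=V[H]^TM_2V[H],$$
with polynomial matrices $M_1$ and $M_2=M_2^T$ in $Z$. As $G'$ is symmetric, the middle factor of (3.1) is $V[H]^TMV[H]$, where
$$M=2M_1^TG^{-1}M_1-M_2.$$

**Theorem 3.1 (Stable Convexity versus $M$).**

**Assumptions:** *$F$ is a symmetric matrix of polynomials, the data class $\mathcal A$ is open, and for some $A\in\mathcal A$ the set $K(A)$ is neither empty nor the whole space.*

**Conclusion:** *Conditions (a) and (b) are equivalent.*

- *a. $F\succeq0$ is stably convex on $\mathcal A$ with margin $\delta$.*
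- *b. $M(A,X)\succeq0$ for all $A\in\mathcal A$ and all tuples $X$ of symmetric matrices with $G(A,X)\succ0$.*

*Proof that (b) implies (a).* Fix $A$. By (3.1), $G^{-1}$ is convex on every ball contained in the open set $\{X\in\mathbb X_n:G\succ0\}$. For $\|Q\|<\delta$, the set $K(A,Q)$ is the part of this open set where $G^{-1}\preceq(Q+\delta I)^{-1}$. It is therefore locally convex, and it is closed because $F$ is polynomial. The Tietze–Nakajima theorem states that a closed, connected, locally convex subset of Euclidean space is convex (see [BK10]). Apply it to each component. □

The converse is proved in Section 10. Condition (b) no longer involves any diagonal structure, so the noncommutative $LDL^T$ decomposition of [CHSY03] applies to it. As there, the output is a list of symbolic inequalities that must be checked on the domain.

## 4. Lifting Algorithm

The input consists of a rational function $\Gamma=cL^{-1}b$, data $A$ of size $n$, a convex set $C\subset\mathbb X_n$ on which $\Gamma(A,\cdot)$ is defined, and a point $X_*\in C$.

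**Step 1.** Choose a basis $\Delta_1,\dots,\Delta_\nu$ of $\mathbb X_n$ and identify $x\in\mathbb R^\nu$ with $X(x)=X_*+\sum x_i\Delta_i$. Write
$$L(x)=L(A,X(x))=L_0+\sum_i x_iL_i,\qquad T(x)=I-L_0^{-1}L(x).$$
These matrices have size $d=O(n)$, and $T$ is linear. Choose an integer $\kappa\geq1$ with
$$\|T(x)\|\le\kappa,\qquad\|(I-T(x))^{-1}\|\le\kappa\qquad(x\in C).\tag{4.1}$$
Put $J=8192\kappa^6$ and $\ell=J+1$.

**Step 2.** Let $U_0$ be the span of $1$ and the entries of $L(x)^{-1}$. Let $U_j$ be the span of the products of elements of $U_0$ with polynomials in $x$ of degree at most $j$.

**Step 3.** The lifting variable is a linear functional $E$ on the span of $U_{\ell+1}U_{\ell+1}$. It is applied to vectors and matrices entry by entry. Call $E$ **admissible** if
$$E(1)=1,\qquad E(u^2)\ge0\quad(u\in U_{\ell+1}),\tag{4.2}$$
and, for all $u\in U_{\ell-1}^d$ and all $s\in\{0,1/J,2/J,\dots,1\}$,
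$$E\|Tu\|^2\le\kappa^2E\|u\|^2,\qquad E\|u-sTu\|^2\ge\kappa^{-2}E\|u\|^2.\tag{4.3}$$

**Step 4.** To represent $F\succeq0$ in the ball of radius $\rho$, take $\Gamma=(F+\gamma I)^{-1}$ with $\gamma=\delta/2$, and output
$$\widehat C=\big\{E(x):\ E\text{ admissible},\quad E(\Gamma)\preceq\gamma^{-1}I,\quad \|X(E(x))\|\le\rho\big\}.\tag{4.4}$$

**Remark 4.1.** We will use three facts about this construction.

- i. Evaluation at any $x\in C$ is admissible. This follows from (4.1), since $sx\in C$ for $0\le s\le1$.
- ii. Conditions (4.2)–(4.4) are LMIs in $E$. Since $\dim U_j\le(1+d^2)(1+\nu)^j$, their total size is $O(n^{2\ell+5})$. The constant depends only on $\Gamma$, $k$ and $\kappa$.
- iii. Suppose that $A$, $X$ and all inverses in $\Gamma$ have norm at most $\rho'$ on $C$. By Lemma 2.1, $\|L\|$ and $\|L^{-1}\|$ are at most a number $\beta(\Gamma,\rho')$ there. Any integer $\kappa\ge1+\beta^2$ then satisfies (4.1), **independently of $n$**.

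## 5. Examples

**Example 5.1.** The polynomial $F=I-A^TX^4A$ is concave in a diagonal unknown $X$, so $F\succeq0$ is stably convex with every margin. For $A=\left(\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right)$ the solution set is $\{x_1^4+x_2^4\le1\}$. This set has no LMI description without extra variables [HV07]. Lifting is therefore necessary. □

**Example 5.2.** For (1.1), take $F=X^2-A^TX^2A-I$ and $\delta=1$. Then
$$V[H]=\begin{pmatrix}H\\HA\end{pmatrix},\qquad M_1=2\begin{pmatrix}X&-A^TX\end{pmatrix},\qquad M_2=\begin{pmatrix}2I&0\\0&-2I\end{pmatrix}.$$
If $G\succ0$, then $X$ is invertible and $G=X(I-B^TB)X$ with $B=XAX^{-1}$. Thus $\|B\|<1$. With $W=(I-B^TB)^{-1}$,
$$\tfrac12M=\begin{pmatrix}4W-I&-4WB^T\\-4BW&4BWB^T+I\end{pmatrix}.$$
The first pivot is $4W-I$. Its Schur complement is
$$I-4B(3I+B^TB)^{-1}B^T=3(I-BB^T)(3I+BB^T)^{-1}.$$
These are the positive definite pivots (1.2), so the inequality is stably convex.

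Every solution has $X^2\succeq I$, so each component lies in one open orthant. The positive solutions are the square roots of the points of a convex set, so they form a single component when they exist. Theorem 6.1 now applies.

The convexity in this example can also be deduced from the theory of operator means [KA80]. We know of no earlier lifted LMI for it in the coordinates $X$. □

# Part II. Theoretical Results and Proofs

## 6. Theorems on Convexity and Lifted LMIs

**Theorem 6.1 (Main Result on Convex Sets).**

**Assumptions:** *$F$ is a symmetric rational function, and $F\succeq0$ is stably convex with margin $\delta$ on a data class $\mathcal A$. Let $\rho>0$, and let $A\in\mathcal A$ have size $n\ge2$ and satisfy $\|A\|\le\rho$. Let $C$ be the intersection of a component of $K(A)$ with the ball $\|X\|\le\rho$. Every inverse occurring in $F$, if there are any, has norm at most $\rho$ on $C$.*

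**Conclusion:** *$C$ has a lifted LMI of size at most $n^N$, where $N$ depends only on $F$ (with its list of variables), $\delta$ and $\rho$.*

**Theorem 6.2 (Main Result on Convex Functions).**

**Assumptions:** *$\Lambda$ is a symmetric matrix of polynomials that is affine in $X$, and*
$$\mathcal D(A)=\{X\in\mathbb X_n:\Lambda(A,X)\succeq0\}.$$
*The symmetric rational function $\Gamma(A,\cdot)$ is defined and convex on $\mathcal D(A)$ for every $A$ in a data class $\mathcal A$.*

**Conclusion:** *For every $A\in\mathcal A$ of size $n$, the epigraph*
$$\{(X,Y):X\in\mathcal D(A),\ Y\succeq\Gamma(A,X)\}$$
*has a lifted LMI of size $O(n^6)$. If $k=0$, the size is $O(n^4)$. The constants depend only on $\Gamma$, $\Lambda$ and $k$.*

Neither theorem requires $\mathcal A$ to be open.

## 7. From Convex Sets to Convex Functions

The next proof uses the principle that a separable sum with convex sublevel sets cannot have two nonconvex terms [DK82]. For a related result on noncommutative polynomials, see [BM14].

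**Lemma 7.1.** *Let $F\succeq0$ be stably convex on $\mathcal A$ with margin $\delta$. Suppose that $F(A^\circ,X^\circ)$ is singular for some $A^\circ\in\mathcal A$ and $X^\circ\in K(A^\circ)$. Let $0<\gamma<\delta$, and put*
$$\mathcal O(A)=\{X\in\mathbb X_n:F(A,X)\text{ is defined and }F(A,X)+\gamma I\succ0\}.$$
*Then, for every $A\in\mathcal A$, each component of $\mathcal O(A)$ is convex, and $\Gamma=(F+\gamma I)^{-1}$ is convex on it.*

*Proof.* Two points in a component of the open set $\mathcal O(A)$ are joined by a path in it. By compactness, $F\succeq-\gamma'I$ on this path for some $0<\gamma'<\gamma$. The points thus lie in one component of $K(A,-\gamma'I)\subset\mathcal O(A)$, and that component is convex. This proves the first assertion.

Suppose the second fails. Then some function
$$g(s)=v^T\Gamma(A,X+sH)v,\qquad X,H\in\mathbb X_n,$$
has $g''<0$ on an interval where $X+sH\in\mathcal O(A)$. Pass to a subinterval $[s_0,s_1]$ on which $g$ is also strictly monotone.

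Let $w$ be a unit vector in the kernel of $F(A^\circ,X^\circ)$. For $\mu>0$, put
$$u=v\oplus v\oplus\mu w,\qquad \tau=g(s_0)+g(s_1)+\mu^2/\gamma,\qquad Q=-\gamma I+uu^T/\tau.$$
Since $\|u\|^2/\tau\to\gamma$ as $\mu\to\infty$, we can fix $\mu$ with $\|Q\|\le\gamma<\delta$.

For $s,t\in[s_0,s_1]$, consider the data $A\oplus A\oplus A^\circ$ and the point
$$(X+sH)\oplus(X+tH)\oplus X^\circ.$$
Here $F+\gamma I\succ0$, so $F\succeq Q$ is equivalent to $u^T\Gamma u\le\tau$. That inequality reads
$$g(s)+g(t)\le g(s_0)+g(s_1).$$
By strict monotonicity, the curve on which equality holds joins $(s_0,s_1)$ to $(s_1,s_0)$. These two points therefore lie in one component of the solution set. By strict concavity, their midpoint is not a solution. This contradicts stable convexity. □

## 8. Matrix Models for Truncated Moments

Keep the notation of Section 4. For a tuple $S=(S_1,\dots,S_\nu)$ of symmetric $r\times r$ matrices, put
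$$X(S)=X_*\otimes I_r+\sum_i\Delta_i\otimes S_i.$$
We write $\Gamma(S)$, $F(S)$, $\Lambda(S)$ and $L(S)$ for the values at $(A\otimes I_r,X(S))$. Thus
$$L(S)=L_0\otimes I+\sum_iL_i\otimes S_i=(L_0\otimes I)(I-T(S)).$$
For a unit vector $\xi\in\mathbb R^r$, let $\Xi$ denote the isometry $v\mapsto v\otimes\xi$.

### 8.1. The Truncated Model

**Lemma 8.1.** *Let $E$ satisfy (4.2) for some $\ell\ge1$. Let $\mathcal K_j$ be the image of $U_j$ in the quotient of $U_{\ell+1}$ by the null space of the form $E(uu')$. Write $[u]$ for the class of $u$, and put $\xi=[1]$.*

- *i. The formula $\langle R_i[u],[u']\rangle=E(x_iuu')$ defines symmetric operators $R_i$ on $\mathcal K_\ell$. They satisfy $R_i[u]=[x_iu]$ for $u\in U_{\ell-1}$.*
- *ii. Let $S$ be a tuple of symmetric operators on $\mathcal K_\ell$ that agrees with $R$ on $\mathcal K_0$. If $L(S)$ is invertible, then*
$$\xi^TS_i\xi=E(x_i),\qquad \Xi^T\Gamma(S)\Xi=E(\Gamma).\tag{8.1}$$

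*Proof.* Let $u,u'\in U_\ell$ with $E(u^2)=0$. Since $x_iu'\in U_{\ell+1}$, the Cauchy–Schwarz inequality gives $E(x_iuu')=0$. So $R_i$ is well defined, and the rest of (i) follows from its formula.

The first identity in (8.1) holds because $\xi\in\mathcal K_0$. For $v\in\mathbb R^d$, the vector $u=L(x)^{-1}v$ lies in $U_0^d$. Hence
$$L(S)[u]=[Lu]=v\otimes\xi.$$
It follows that $\Xi^TL(S)^{-1}\Xi v=\Xi^T[u]=E(L^{-1})v$. Multiplying by $c$ and $b$ gives the second identity. □

### 8.2. The Cutoff

**Proposition 8.2.** *For every admissible $E$ there are a tuple $S$ of symmetric matrices and a unit vector $\xi$ such that $\Gamma(\sigma S)$ is defined for all $0\le\sigma\le1$ and (8.1) holds.*

*Proof.* Use the notation of Lemma 8.1. For $0\le j\le\ell$, let $\Pi_j$ be the orthogonal projection onto $\mathcal K_j\ominus\mathcal K_{j-1}$, where $\mathcal K_{-1}=0$. Put
$$e_j=\min\Big\{1,\frac{\ell-j}{J}\Big\},\qquad e=\sum_je_j\Pi_j,\qquad S_i=eR_ie.$$
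Since $e_0=e_1=1$, the tuples $S$ and $R$ agree on $\mathcal K_0$. By Lemmas 2.1 and 8.1, it suffices to prove that $I-\sigma T(S)$ is injective for $0\le\sigma\le1$.

Let the $\Pi_j$ act on $\mathcal K_\ell^d$ coordinatewise, and put $T_{jl}=\Pi_jT(R)\Pi_l$. Each $R_i$ is symmetric and maps $\mathcal K_l$ into $\mathcal K_{l+1}$ for $l<\ell$. Hence $T_{jl}=0$ when $|j-l|>1$. By (4.3), $\|T_{jl}\|\le\kappa$ for $l<\ell$, and
$$\|\zeta-sT(R)\zeta\|\ge\kappa^{-1}\|\zeta\|\qquad(\zeta\in\mathcal K_{\ell-1}^d)\tag{8.2}$$
for every grid point $s$.

Suppose that $\eta=\sigma T(S)\eta$ with $\eta\ne0$. Its components $\eta_j=\Pi_j\eta$ satisfy
$$\eta_j=\sigma\sum_{|l-j|\le1}e_je_lT_{jl}\eta_l.$$
In particular $\eta_\ell=0$, because $e_\ell=0$. We will contradict (8.2) by localizing $\eta$ where $e$ is nearly constant.

Choose $h$ to maximize $\|\eta_h\|$, and set
$$\varepsilon=\frac1{8\kappa^2},\qquad\chi_j=(1+\varepsilon)^{-|j-h|},\qquad\zeta=\sum_j\chi_j\eta_j.$$
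Then $J=16/\varepsilon^3$. The vector $\zeta$ is a nonzero element of $\mathcal K_{\ell-1}^d$, and $\|\eta_l\|\le\|\zeta\|$ for all $l$.

Pick a grid point $s$ with $|s-\sigma e_h^2|\le1/J$. We have
$$\Pi_j\big(\zeta-sT(R)\zeta\big)=\sum_{|l-j|\le1}\theta_{jl}\,T_{jl}\chi_l\eta_l,\qquad \theta_{jl}=\sigma e_je_l\frac{\chi_j}{\chi_l}-s.$$
For $|l-j|\le1$,
$$|\theta_{jl}|\le\Big|\frac{\chi_j}{\chi_l}-1\Big|+|e_je_l-e_h^2|+\frac1J\le\varepsilon+\frac{2(|l-h|+1)}J.$$
Moreover,
$$\sum_l(|l-h|+1)\chi_l\le\frac{2(1+\varepsilon)^2}{\varepsilon^2}\le\frac8{\varepsilon^2}.$$

Treat the three values of $j-l$ separately. For each value, the terms lie in mutually orthogonal subspaces. Therefore
$$\|\zeta-sT(R)\zeta\|\le3\kappa\Big(\varepsilon+\frac{16}{J\varepsilon^2}\Big)\|\zeta\|=\frac3{4\kappa}\|\zeta\|,$$
which contradicts (8.2). □

## 9. Jensen's Inequality and the Lifting Theorems

### 9.1. Jensen's Inequality Along Commuting Directions

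Part (i) of the next lemma is where we use that there is only one diagonal unknown.

**Lemma 9.1.** *Let $A\in\mathcal A$, and let $S$ be any $\nu$-tuple of symmetric $r\times r$ matrices.*

- *i. There is an orthogonal matrix $O$ such that $A'=O^T(A\otimes I_r)O$ belongs to $\mathcal A$ and*
$$O^TX(\sigma S+xI)\,O\in\mathbb X_{nr}\qquad(\sigma\in\mathbb R,\ x\in\mathbb R^\nu).$$
- *ii. Let $\xi$ be a unit vector and put $\bar x_i=\xi^TS_i\xi$. If $\Gamma$ is defined and convex on the segment from $\bar xI$ to $S$, then $\Gamma(\bar x)\preceq\Xi^T\Gamma(S)\Xi$.*

*Proof.* The zeroth member of $X(S)$ is block diagonal, with $n$ symmetric blocks of size $r$. Choose $O=O_1\oplus\dots\oplus O_n$ to diagonalize the blocks separately. This $O$ commutes with $D\otimes I_r$ for every diagonal $D$. The zeroth member of $X(\sigma S+xI)$ is $\sigma$ times that of $X(S)$ plus a matrix of this form. Finally, $A'$ is orthogonally similar to a direct sum of copies of $A$. This proves (i).

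For (ii), the function $\varphi(t)=\Xi^T\Gamma(\bar xI+t(S-\bar xI))\Xi$ is convex on $[0,1]$. Its derivative at zero is
$$\varphi'(0)=-c\,L(\bar x)^{-1}\Big(\sum_i(\xi^TS_i\xi-\bar x_i)L_i\Big)L(\bar x)^{-1}b=0.$$
Hence $\varphi(1)\succeq\varphi(0)=\Gamma(\bar x)$. □

### 9.2. Proof of Theorem 6.1

We may assume that $C$ is nonempty. It is convex and bounded. It is also closed. Indeed, a limit of invertible matrices with bounded inverses is invertible. By induction on the expression, $F$ is thus defined at every limit point of $C$. Such a point lies in $K(A)$, in the same component.

Suppose first that $F$ is nonsingular throughout $K(A)$. Then $K(A)$ is open, so $C$ is open and closed in the ball. It is then the whole ball, which has an LMI of size $O(n)$.

Otherwise Lemma 7.1 applies with $\gamma=\delta/2$. Run the algorithm with $\Gamma=(F+\gamma I)^{-1}$ and any $X_*\in C$. On $C$ we have $0\prec\Gamma\preceq\gamma^{-1}I$. By Remark 4.1, the convex set $\widehat C$ in (4.4) contains $C$ and has a lifted LMI of the required size. We prove that $\widehat C=C$.

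Let $\Omega$ be the component of $\mathcal O(A)$ containing $C$. Take $\bar x=E(x)\in\widehat C\cap\Omega$, and let $S,\xi$ be given by Proposition 8.2. The set
$$\{\sigma S:0\le\sigma\le1\}\cup\{xI:x\in\Omega\}$$
is connected. On it, $F+\gamma I$ is defined and invertible. It is positive definite at $0$, hence throughout.

By Lemma 9.1(i), an orthogonal similarity carries the corresponding tuples $X(\cdot)$ into a single component of $\mathcal O(A')$, for some $A'\in\mathcal A$. By Lemma 7.1, $\Gamma$ is therefore defined and convex on the segment from $\bar xI$ to $S$. Lemma 9.1(ii) and (8.1) give
$$\Gamma(\bar x)\preceq\Xi^T\Gamma(S)\Xi=E(\Gamma)\preceq\gamma^{-1}I.$$
Thus $\bar x\in K(A)\cap\Omega$. This intersection is a sublevel set of the convex function $\Gamma$ on $\Omega$. It is therefore convex and lies in the component of $K(A)$ containing $X_*$. Since $\bar x$ is in the ball, $\bar x\in C$.

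We have shown that $C=\widehat C\cap\Omega$. So $C$ is nonempty, relatively open and closed in the connected set $\widehat C$. Hence $C=\widehat C$. □

### 9.3. Proof of Theorem 6.2

Assume that $\mathcal D(A)$ is nonempty. No cutoff is needed, and we take $\ell=1$. Consider the pairs $(E(x),Y)$ such that $E$ satisfies (4.2), $Y\succeq E(\Gamma)$, and $E(u^T\Lambda u)\ge0$ for every vector $u$ with entries in $U_1$. These are LMIs of total size
$$O(\dim U_2+n\dim U_1)=O(n^2\nu^2).$$
Here $\nu=O(n^2)$, and $\nu=n$ if $k=0$. Point evaluations show that the pairs include the whole epigraph.

Conversely, take such a pair. Put $\bar x=E(x)$, and let $R$ be the tuple of Lemma 8.1. Because $\Lambda$ is affine in $X$, we have $\Lambda(R)\succeq0$ and $\Lambda(\bar x)=\Xi^T\Lambda(R)\Xi\succeq0$. By Lemma 9.1(i), both $R$ and $\bar xI$ correspond to points of one convex set $\mathcal D(A')$. So $\Gamma$ is defined and convex on the segment joining them. Lemmas 8.1(ii) and 9.1(ii) give $\Gamma(\bar x)\preceq E(\Gamma)\preceq Y$. □

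## 10. Linear Independence of the Reduced Border

Return to the assumptions of Theorem 3.1. Let $\mathcal G$ consist of all $Z=(A,X)$ with $A\in\mathcal A$, $X$ symmetric and $G(Z)\succ0$. This set is open at each size and closed under direct sums and orthogonal similarity. Let $P_\lambda(Z)$ be the orthogonal projection onto $\ker(X_0-\lambda I)$.

### 10.1. Independence on an Eigenspace

The argument of [CHSY03] uses linear independence of the border coefficients. Since $H_0$ must commute with $X_0$, we need independence on each eigenspace of $X_0$.

**Lemma 10.1.** *Let $Z^1\in\mathcal G$, and let $f$ be a nonzero noncommutative polynomial.*

- *i. There is $Z\in\mathcal G$ with $f(Z)\ne0$.*
- *ii. If no word of $f$ begins with $X_0$, and $\lambda$ is an eigenvalue of $X_0^1$, then there is $Z\in\mathcal G$ with $P_\lambda(Z)f(Z)\ne0$.*

*Proof.* We prove (ii). Take a space with an orthonormal basis $\{z_w\}$ indexed by the words of length at most $\deg f$. For each letter $y$, put $c_yz_w=z_{yw}$, or zero if $yw$ is too long. Make one exception: $c_{X_0}z_\emptyset=0$. Define a tuple $Z'$ by
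$$A_j=c_{A_j}+(c_{A_j^T})^T,\qquad X_i=c_{X_i}+c_{X_i}^T,$$
and add $\lambda z_\emptyset z_\emptyset^T$ to $X_0$.

Then $X_0z_\emptyset=\lambda z_\emptyset$. If a word $w$ of length at most $\deg f$ does not end with $X_0$, then $w(Z')z_\emptyset$ equals $z_w$ plus terms of smaller length. Hence $f(Z')^Tz_\emptyset\ne0$.

Add a zero summand to $Z'$ so that its size is a multiple of the size of $Z^1$. A direct sum of copies of $Z^1$, suitably conjugated, gives a tuple $Z''\in\mathcal G$ of that size with $X_0''z_\emptyset=\lambda z_\emptyset$. This eigenvector equation holds on the whole line through $Z''$ and $Z'$. On that line, $f^Tz_\emptyset$ is a nonzero polynomial function. It is therefore nonzero at points arbitrarily close to $Z''$, and these lie in $\mathcal G$.

For (i), use the same argument without the exception, the added term or the eigenvector condition. □

### 10.2. Proof that (a) Implies (b) in Theorem 3.1

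The use of off-diagonal directions below follows [JKMMP22].

Some $K(A)$ has a boundary point, and $F$ is positive semidefinite and singular there. Apply Lemma 7.1 and let $\gamma$ tend to $\delta$. Commuting symmetric matrices are simultaneously orthogonally diagonalizable, so (3.1) gives
$$V[H]^TM(Z)V[H]\succeq0\qquad(Z\in\mathcal G,\ H_0X_0=X_0H_0).\tag{10.1}$$

Fix $Z^1\in\mathcal G$. For $Z^2\in\mathcal G$ and vectors $v_1,\dots,v_p$, consider the following families, indexed by $q=1,\dots,p$ and by the relevant border words $w$:

- for each $i\ge1$, the vectors $w(Z^2)v_q$ with $H_iw$ in the border;
- for each eigenvalue $\lambda$ of $X_0^1$, the vectors $P_\lambda(Z^2)w(Z^2)v_q$ with $H_0w$ in the border.

Choose $(Z^2,v)$ to minimize the sum of the dimensions of the spaces of linear relations of these families. Under a direct sum of two choices, the corresponding relation spaces intersect. By Lemma 10.1, any nonzero relation fails for some choice in which only one $v_q$ is nonzero. By minimality, every family is linearly independent.

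Now prescribe arbitrary vectors $y_{i,w,q}$ in the space of $Z^1$. For $i\ge1$, there is a linear map $B_i$ with $B_iw(Z^2)v_q=y_{i,w,q}$. For $i=0$, define $B_0$ from each $\lambda$-eigenspace of $X_0^2$ to that of $X_0^1$ so that
$$B_0P_\lambda(Z^2)w(Z^2)v_q=P_\lambda(Z^1)y_{0,w,q},$$
and let it vanish on the remaining eigenspaces. (Superscripts here label the two tuples.) Then $B_0w(Z^2)v_q=y_{0,w,q}$, and $B_0$ intertwines the zeroth unknowns.

Thus (10.1) applies to
$$Z=Z^1\oplus Z^2,\qquad H_i=\begin{pmatrix}0&B_i\\B_i^T&0\end{pmatrix}.$$
Since $V[H](0\oplus v)=y\oplus0$, it gives $y^TM(Z^1)y\ge0$. As $y$ was arbitrary, $M(Z^1)\succeq0$. □

## 11. Convexity Without a Margin

### 11.1. Exact Lifts Can Fail

**Theorem 11.1.** *Let $\mathcal P=\{t\in\mathbb R^g:p_1(t)\ge0,\dots,p_s(t)\ge0\}$ be convex, where the $p_i$ are polynomials. There is a symmetric matrix $F$ of polynomials, with one diagonal unknown, such that $K(A)$ is convex for all data of all sizes and is linearly isomorphic to $\mathcal P$ for one choice of data.*

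*Proof.* Let Greek indices run over $1,\dots,g$ and the pairs $jl$ with $j<l$. Take knowns $A_{\alpha\beta}$, and put $Y_\alpha=\sum_\beta A_{\beta\alpha}X_0A_{\alpha\beta}$. Consider the relations
$$A_{\alpha\beta}^T=A_{\beta\alpha},\qquad A_{\alpha\beta}A_{\beta'\alpha'}=\delta_{\beta\beta'}A_{\alpha\alpha'},\qquad\sum_\alpha A_{\alpha\alpha}=I,$$
$$[X_0,A_{\alpha\alpha}]=0,\qquad Y_{jl}=Y_j+Y_l,\qquad[Y_j,Y_l]=0.$$
Let $F$ be block diagonal. It has a block $-f^Tf$ for each relation $f=0$, and a block equal to a symmetric noncommutative version of $p_i(Y_1,\dots,Y_g)$ for each $i$.

For the standard matrix units, $X_0=\operatorname{diag}(t_\alpha)$ gives $Y_\alpha=t_\alpha I$. Then $K(A)$ is a linear copy of $\mathcal P$.

For arbitrary data, let $X_0$ and $X_0'$ be two solutions. They commute, since both are diagonal. In a suitable orthonormal basis the $A_{\alpha\beta}$ are the standard matrix units tensored with an identity. In that basis $X_0$ is block diagonal, and $Y_\alpha$ repeats its $\alpha$th block. Hence $[Y_\alpha,Y_\alpha']=0$ for all $\alpha$.

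Taking $\alpha=j$, $l$ and $jl$ gives $[Y_j,Y_l']=-[Y_l,Y_j']$. Since $Y_j$ and $Y_l$ commute,
$$[Y_j,[Y_j,Y_l']]=-[Y_j,[Y_l,Y_j']]=-[Y_l,[Y_j,Y_j']]=0.$$
The map $[Y_j,\cdot\,]$ is self-adjoint for the trace inner product, so $[Y_j,Y_l']=0$.

All the $Y_j$ and $Y_l'$ can therefore be diagonalized together. The joint eigenvalues of each tuple lie in $\mathcal P$, and so do those of any convex combination of the two tuples. The remaining relations are linear in $X_0$. Thus $K(A)$ is convex. □

Closed hyperbolicity cones are convex and are defined by finitely many polynomial inequalities [Ren06]. By [OAI26], some of them have no lifted LMI. The intersection of such a cone with the unit cube has none either, since homogenizing a lift of the intersection would give a lift of the cone. Taking this intersection as $\mathcal P$ shows that Theorem 6.1 is false if stable convexity is replaced by convexity.

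### 11.2. Approximate Lifts Remain

**Theorem 11.2.** *Let $F$ be a symmetric matrix of polynomials, and suppose that $K(A)$ is convex for every $A$ in a data class $\mathcal A$. For $\epsilon,\rho>0$ there is $N$ with the following property. Let $A\in\mathcal A$ have size $n\ge2$ and norm at most $\rho$. Let $C$ be a convex subset of $K(A,\epsilon I)$ lying in the ball of radius $\rho$. Then some set $C'$ with $C\subset C'\subset K(A)$ has a lifted LMI of size at most $n^N$.*

*Proof.* Assume that $C$ is nonempty. Run Steps 1–3 with $\Gamma=F^{-1}$, and put $C'=\{E(x):E\text{ admissible}\}$. Remark 4.1 gives the size bound and the inclusion $C\subset C'$.

Let $\bar x=E(x)\in C'$, and take $S,\xi$ from Proposition 8.2. The matrix $F(\sigma S)$ is invertible for $0\le\sigma\le1$ and positive definite at $\sigma=0$. Hence $F(S)\succ0$.

Let $S^{(1)},\dots,S^{(q)}$ be copies of $S$ acting on the separate factors of a $q$-fold tensor power, and let $\bar S$ be their average. The zeroth members of the tuples $X(S^{(j)})$ commute, so one orthogonal similarity makes them all diagonal. Convexity of the solution sets gives $F(\bar S)\succeq0$.

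The tuples $\bar S$ are bounded independently of $q$, and
$$\|(\bar S_i-\bar x_i)\xi^{\otimes q}\|=q^{-1/2}\|(S_i-\bar x_i)\xi\|.$$
Since $F$ is polynomial, the compressions of $F(\bar S)$ by $v\mapsto v\otimes\xi^{\otimes q}$ converge to $F(\bar x)$. Therefore $\bar x\in K(A)$. □

**Remark 11.3.** The exponent obtained in Theorem 6.1 is very large, and we do not know whether it can be made independent of $\rho$ and $\delta$. That theorem does not cover unbounded solution sets. The construction in Theorem 11.1 uses equality constraints, so it leaves open whether a convex *strict* inequality needs a margin in order to have an exact lift.
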